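# A Hierarchy of Summary Statistics for Comparing Neural Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Measures of similarity between neural representations are often sorted by whether they align neurons or compare summary statistics. The duality of Bures and shape distances shows that one measure can do both, but the summary it uses is an entire kernel matrix. Here, we determine what can be compared using smaller summaries. For networks with $N$ neurons and bounded covariance, summaries of between $N^{2-2/k}$ and $N^{2-2/(k+1)}$ bits reveal exactly the traces of those products that alternate at most $k$ times between the two kernel matrices. This holds for arbitrary nonlinear summaries, and it gives the exact limiting minimax error of every continuous spectral similarity score. Centered kernel alignment (CKA) lies on the lowest level of the resulting hierarchy, while shape distances lie on no finite level. With no assumption on the covariances, we show that estimating normalized Bures similarity (NBS) to accuracy $\varepsilon$ takes $N^{2-\Theta(\varepsilon)}$ bits. We also show that the Procrustes distance has a sharp threshold: any approximation factor above $\sqrt2$ takes $O(1)$ bits, and any factor below it takes $\Omega(N)$.

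## 1 Introduction

Neuroscience and deep learning use dozens of scores to compare neural representations [2], including representational similarity analysis (RSA; [3]), CKA [4], and shape distances [5]. Harvey, Larsen and Williams [1] divided these into methods that fit an alignment and methods that compare summary statistics. They then showed that shape distances belong to both groups, because the Procrustes distance equals the Bures distance between kernel matrices. They called for principles that organize the remaining scores, and asked how far CKA can stand in for NBS. Later work found further equivalences among particular scores [6, 7].

Every rotation-invariant score is some function of the two kernel matrices. A sharper question is therefore how much of each kernel matrix the score needs. Suppose each network is reduced to a short description before we know what it will be compared with, as in a database of models and recordings. Which scores can still be computed, and how accurately?

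We answer this question for all continuous spectral scores and all summary sizes $N^\alpha$, $0<\alpha<2$, apart from the transition points. The optimal error is a step function of $\alpha$ that can drop only at $1,\frac43,\frac32,\frac85,\dots$, and we give a formula for the height of each step. The resulting classification cuts across the two groups above. Ridge regression behaves like CKA, while the Riemannian distance between kernels behaves like the Procrustes distance.

**Earlier work.** Statistical analyses of these scores concern one kind of summary, a random subsample of stimuli or neurons [8, 9]. Pospisil et al. [8] estimate shape distance by polynomial approximation, as we will. The closest mathematical results concern *linear* sketches of matrix norms. Even Schatten $p$-norms need about $n^{2-4/p}$ linear measurements [10, 11], and Yang [12] showed that the nuclear norm needs $n^2/\mathrm{polylog}\,n$, with a similar bound for turnstile streams. Our upper bounds adapt the cycle estimator of [10].

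These lower bounds do not cover summaries that first whiten a kernel, take its square root, or pass it through a learned encoder. For unrestricted summaries, the matrix-norm lower bounds that we know of are sublinear in the dimension [13, 14]. Our main technical contribution is a lower bound for unrestricted summaries that has the optimal exponent and applies to *any* two geometries with matching low-order moments. This generality is what yields exact errors.

Section 2 sets up the problem and Section 3 states the classification. Section 4 applies it to shape and Bures distances. Section 5 determines how well they can be replaced by CKA.

## 2 Similarity Scores and Summary Statistics

Let $X,Y\in\mathbb R^{M\times N}$ hold the mean-centered responses of two networks to $M$ stimuli. We assume $M\ge 2N+1$, and none of our bounds depend on $M$. The kernel matrices are $K_X=XX^\top$ and $K_Y=YY^\top$, and their fidelity is $\mathcal F(K_X,K_Y)=\|K_X^{1/2}K_Y^{1/2}\|_*$. The duality in [1] states that

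$$\mathcal P^2(X,Y):=\min_{Q^\top Q=I}\|X-YQ\|_F^2=\operatorname{Tr}K_X+\operatorname{Tr}K_Y-2\mathcal F(K_X,K_Y).\tag{1}$$

Likewise, $\mathrm{NBS}=\mathcal F/\sqrt{\operatorname{Tr}K_X\operatorname{Tr}K_Y}$ is the cosine of the Riemannian shape distance. We write $\rho^2=\mathcal P^2/N$.

### 2.1 Scores that are determined by mixed moments

Call a pair *bounded* if $K_X,K_Y\preceq I$. When responses are scaled by $1/\sqrt M$, this says that no direction in neural space has variance above one. For a nonempty word $w$ in two letters, define the mixed moment

$$\mu_{XY}(w)=\tfrac1N\operatorname{Tr}\,w(K_X,K_Y).$$

A word has **order** $k$ if it is a cyclic shift of $K_X^{i_1}K_Y^{j_1}\cdots K_X^{i_k}K_Y^{j_k}$ with positive exponents. Pure powers have order one. Let $\mathcal M$ be the closure, under convergence of each moment, of the moment sequences of bounded pairs of all sizes. Moments lie in $[-1,1]$, so $\mathcal M$ is compact.

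A **spectral score** is a continuous function $S:\mathcal M\to\mathbb R$, or equivalently a uniform limit of polynomials in the moments. To include ratios such as CKA and NBS, we floor their normalized denominators at an arbitrarily small constant. Write $\mu\sim_k\nu$ if $\mu$ and $\nu$ agree on all words of order at most $k$, and set

$$e_k(S)=\tfrac12\max\{S(\mu)-S(\nu):\mu\sim_k\nu\}.\tag{2}$$

The **order of $S$** is the least $k\ge1$ with $e_k(S)=0$, or $\infty$ if there is none.

**Whitened representations.** Suppose both kernels are rank-$N$ projections, and the squared canonical correlations have distribution $\sigma$. Pure powers then have moment $1$, and other words of order $j$ have moment $\int x^j\,d\sigma$. Every probability measure $\sigma$ on $[0,1]$ thus gives a point $\mu_\sigma\in\mathcal M$.

Let $E_k(\varphi)$ be the error of the best uniform approximation to $\varphi$ on $[0,1]$ by a polynomial of degree at most $k$. By a standard duality (see [18]), the maximum of $\int\varphi\,d(\sigma-\sigma')$ over pairs with the same first $k$ moments is $2E_k(\varphi)$. Hence

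$$S(\mu_\sigma)=\int\varphi\,d\sigma\ \text{ for all }\sigma\quad\Longrightarrow\quad e_k(S)\ge E_k(\varphi).\tag{3}$$

This gives the orders below, where $H_X=K_X(K_X+\lambda I)^{-1}$ for a fixed $\lambda>0$.

| Score | Formula | Order |
|---|---|---|
| CKA | $\operatorname{Tr}[K_XK_Y]/\sqrt{\operatorname{Tr}K_X^2\operatorname{Tr}K_Y^2}$ | 1 |
| Ridge regression error | $\frac1N\operatorname{Tr}[K_Y(I-H_X)^2]$ | 1 |
| Squared GULP distance [16] | $\frac1N\operatorname{Tr}(H_X-H_Y)^2$ | 1 |
| Mean squared canonical correlation | $\frac1N\operatorname{Tr}[H_XH_Y]$ | 1 |
| Cross-covariance moment | $\frac1N\operatorname{Tr}(K_XK_Y)^k$ | $k$ |
| Mean canonical correlation | $\frac1N\operatorname{Tr}(H_XH_Y)^{1/2}$ | $\infty$ |
| Procrustes/Bures distance and NBS | see eq. (1) | $\infty$ |
| Squared Riemannian distance [17] | $\frac1N\operatorname{Tr}\log^2[(K_X+\lambda I)^{-1}(K_Y+\lambda I)]$ | $\infty$ |

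In the last three rows $\varphi$ is not a polynomial. It is affine in $\sqrt x$, except in the last row, where it equals $2\operatorname{arccosh}^2\big(1+\frac{1-x}{2\lambda(1+\lambda)}\big)$.

### 2.2 Schemes that summarize each network separately

An **$s$-bit scheme** maps $X$ and $Y$ separately to strings of $s$ bits, and then estimates the score from the two strings. The maps are arbitrary measurable functions and may share a random seed. The scheme has *error* $\varepsilon$ if, for every admissible pair, the estimate is within $\varepsilon$ of the score with probability at least $2/3$.

In a **one-sided** scheme, only $X$ is summarized and the decoder sees all of $Y$. All of our lower bounds hold for these more powerful schemes.

## 3 A Hierarchy of Similarity Scores

Our main result says that eq. (2) is the exact limit on what summaries can achieve.

**Theorem 1.** *Let $S$ be a spectral score, $k\ge1$ and $\varepsilon>0$. There are $c,C>0$ such that the following hold on bounded pairs for all large $N$.*

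*(a) Some scheme with $CN^{2-2/k}$ bits has error $e_k(S)+\varepsilon$.*

*(b) No scheme with $cN^{2-2/(k+1)}$ bits, even a one-sided one, has error $e_k(S)-\varepsilon$.*

*In particular, if $N^{2-2/k}\ll s\ll N^{2-2/(k+1)}$, the optimal error of $s$-bit schemes converges to $e_k(S)$.*

The theorem rests on two lemmas. The first shows that low-order moments can be recovered, and the second shows that nothing else can.

**Lemma 1.** *Let $A_1,\dots,A_{2j}$ be symmetric matrices with $\|A_i\|_{\rm op}\le1$ and $\|A_i\|_F^2\le n$, where $n\ge1$. For any integer $r\ge1$, each $A_i$ can be separately encoded in $O(r^2)$ expected bits so that $\operatorname{Tr}[A_1\cdots A_{2j}]$ has an unbiased estimate of variance at most $C_j\big(n/r+(n/r)^{2j}\big)$.*

**Lemma 2.** *Let $\mu\sim_k\nu$, and fix neighborhoods of $\mu$ and $\nu$. There is $c>0$ such that, for all large $N$, there are two distributions on bounded pairs with the following properties. Their moments lie in the respective neighborhoods with probability at least $0.99$. For every function $\mathrm{msg}$ with at most $cN^{2-2/(k+1)}$ output bits, the two laws of $(\mathrm{msg}(X),Y)$ are within $0.01$ in total variation.*

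*Proof of Theorem 1.* (a) By compactness, there are finitely many words of order at most $k$, and $\delta>0$, such that agreement within $2\delta$ on these words implies $|S(\mu)-S(\nu)|\le2e_k(S)+2\varepsilon$. Pure powers are computed from one network and rounded. For the other words, apply Lemma 1 with $n=N$ and $r=\lceil C_0N^{1-1/k}\rceil$. Each moment is then estimated with variance $O(1/C_0)$.

For large $C_0$, with probability at least $2/3$, all estimates are $\delta$-accurate and both encodings fit in $CN^{2-2/k}$ bits. Output the midpoint of the range of $S$ over the points of $\mathcal M$ that are within $\delta$ of the estimates.

(b) Take $\mu,\nu$ attaining eq. (2), with neighborhoods on which $S$ varies by less than $\varepsilon$. A scheme with error $e_k(S)-\varepsilon$ outputs more than $(S(\mu)+S(\nu))/2$ with probability at least $0.66$ under the first distribution, and at most $0.34$ under the second. Conditioning on the seed, this contradicts Lemma 2. ∎

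We prove Lemma 1 in Appendix A.1 and Lemma 2 in Appendices A.2–A.5.

**Summary sizes are quantized.** Any accuracy $\varepsilon>e_1(S)$ costs $O(1)$ bits. If $e_k(S)<\varepsilon<e_{k-1}(S)$, the cost is $\Theta(N^{2-2/k})$, with no logarithmic factors. In particular, a score that can be estimated to every fixed accuracy from $o(N)$ bits can be estimated from $O(1)$ bits. This happens exactly when the score is determined by the two spectra and the CKA-type inner products $\frac1N\operatorname{Tr}[K_X^iK_Y^j]$.

## 4 The Cost of Shape/Bures Distances

Write $E_k=E_k(\sqrt x)$. This is also the best degree-$2k$ approximation error for $|x|$ on $[-1,1]$, so $2kE_k$ tends to Bernstein's constant $0.2801\ldots$ [19].

**Theorem 2.** *For every $k\ge1$, $e_k(\rho^2)=2E_k$.*

*Proof.* By eq. (1), $N\rho^2=\operatorname{Tr}K_X+\operatorname{Tr}K_Y-2\sum_{i\le N}\sqrt{x_i}$, where $x_i\in[0,1]$ are the $N$ largest eigenvalues of $K_XK_Y$. Replacing $\sqrt x$ by its best polynomial gives a score of order at most $k$ that is uniformly within $2E_k$ of $\rho^2$. The reverse inequality is eq. (3) with $\varphi=2-2\sqrt x$. ∎

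With $N^\alpha$ bits per network, the optimal limiting error for $\rho^2$ is therefore as follows.

| $\alpha$ | $(0,1)$ | $(1,\frac43)$ | $(\frac43,\frac32)$ | $(2-\frac2k,\,2-\frac2{k+1})$ |
|---|---|---|---|---|
| Error | $1/4$ | $\approx0.135$ | $\approx0.092$ | $2E_k\approx0.28/k$ |

**Arbitrary spectra.** Neural data often have eigenvalues spread over many scales, which the bounded model does not resolve. For NBS, this changes the answer by at most a constant factor.

**Theorem 3.** *Let $k\ge2$ and $\varepsilon>0$, and admit all nonzero $X,Y$. For large $N$, NBS can be estimated with error $2\pi/(k+1)+\varepsilon$ from $CN^{2-2/k}$ bits. It cannot be estimated with error $E_k-\varepsilon$ from $cN^{2-2/(k+1)}$ bits. Consequently, a small fixed accuracy $\varepsilon$ costs $N^{2-\Theta(\varepsilon)}$ bits.*

The lower bound follows from Lemma 2 as in Theorem 1(b), using the whitened points behind eq. (3). For the upper bound, we express the fidelity through bounded matrices. Let $A_t=\min(A/t,I)$, where the minimum is applied to eigenvalues.

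**Lemma 3.** *There is a polynomial $g$ of degree at most $k$, increasing on $[0,1]$ from $0$ to $1$, and a number $I_k\ge(k+1)/\pi$, such that all $A,B\succeq0$ of unit trace satisfy*

$$\Big|\mathcal F(A,B)-\frac1{I_k}\int_0^\infty\operatorname{Tr}g(A_tB_t)\,dt\Big|\le\frac2{I_k}.$$

The integrand involves only alternating products of order at most $k$, so Lemma 1 applies at each scale $t$. Appendix A.6 proves the lemma and combines the scales.

## 5 Comparisons with CKA

Harvey et al. [1] related NBS to the CKA of the square roots of the kernels. The corresponding distance is $\mathcal H=\|K_X^{1/2}-K_Y^{1/2}\|_F$, and

$$\mathcal P\le\mathcal H\le\sqrt2\,\mathcal P.\tag{4}$$

The first inequality follows from eq. (1), and the second is due to Araki and Yamagami [20]. The factor $\sqrt2$ is known to be optimal among Euclidean embeddings [22]. We show that no summary of sublinear size improves on it, whatever decoder is used.

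**Theorem 4.** *Fix $D>1$. Given $r>0$, consider deciding between $\mathcal P\le r$ and $\mathcal P\ge Dr$ with probability $2/3$, for arbitrary $X,Y$. If $D>\sqrt2$, then $O_D(1)$ bits per network suffice. If $D<\sqrt2$, then $\Omega_D(N)$ bits are necessary, even for one-sided schemes.*

*Proof.* For the upper bound we use random Fourier features [21]. Share a standard Gaussian matrix $G$ and a uniform phase $\phi$. Each network stores an independently drawn sign with mean $\cos(\langle G,K^{1/2}\rangle/r+\phi)$. The product of the two signs has mean $\frac12e^{-\mathcal H^2/2r^2}$. By eq. (4), this is at least $\frac12e^{-1}$ in the first case and at most $\frac12e^{-D^2/2}$ in the second. So $O_D(1)$ repetitions suffice.

For the lower bound, take $\sigma=\delta_{1-a}$ and $\sigma'=a\delta_0+(1-a)\delta_1$. Then $\mu_\sigma\sim_1\mu_{\sigma'}$, while $\rho^2$ takes the values $2(1-\sqrt{1-a})$ and $2a$. Their ratio is $1+\sqrt{1-a}$, which exceeds $D^2$ for small $a$. Apply Lemma 2 with $k=1$ and rescale. ∎

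In the first of these geometries, every dimension is tilted slightly. In the second, a few dimensions are replaced and the rest are shared exactly. CKA cannot tell the two apart, and by Lemma 2 no summary of $o(N)$ bits can do so robustly.

## 6 Discussion

The duality of [1] removes the alignment from the formula for shape distance, but an accurate comparison still needs nearly quadratic information about each network. This cost comes from summarizing the networks separately. When both are at hand, $\operatorname{Tr}(K_XK_Y)^k$ can be estimated by passing one random vector between them $2k$ times. For $M=O(N)$, this exchanges only $O(N)$ numbers.

Our results are asymptotic and worst-case, and their constants are not explicit. Theorem 1 assumes bounded covariances, although Theorems 3 and 4 do not. The classification omits scores that depend on individual neurons or stimuli, such as permutation matching and rank-based RSA. It would be useful to learn how much of the difference between trained networks lies above order one.

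## Appendix A: Proofs

Constants $c,C>0$ may depend on fixed parameters, but never on $N$, $M$, $n$, $s$, the degree $\ell$, or the summary. We use three groups of standard facts.

**(F1) Concentration [23, 24].** Under Haar measure on $SO(n)$, a function that is $L$-Lipschitz in Frobenius norm deviates from its mean by $x$ with probability at most $2e^{-cnx^2/L^2}$. The same holds on products of such groups of sizes comparable to $n$. Also, $\|\varphi-\mathbb E\varphi\|_p\le C\sqrt{p/n}\,\big\||\nabla\varphi|\big\|_p$ for $p\ge2$.

**(F2) Corners [23, 25].** For fixed $e\le d$ and large $n$, the $d\times e$ corner $Z$ of a Haar matrix in $O(n)$ has density $\gamma_n\det(I-Z^\top Z)^{(n-d-e-1)/2}$ on $\|Z\|_{\rm op}<1$, with $\gamma_n\asymp n^{de/2}$. The determinant of a principal $d\times d$ corner of a uniform rank-$r$ projection is a product of independent $\mathrm{Beta}(\frac{r-i+1}2,\frac{n-r}2)$ variables, $i\le d$. If $\xi\sim\mathrm{Beta}(a,b)$ with $a\ge1$ and $0\le x\le(1-c)a$, then

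$$\mathbb E\,\xi^{-x}=\frac{\Gamma(a-x)\Gamma(a+b)}{\Gamma(a)\Gamma(a-x+b)}\le C^b,\tag{5}$$

because the logarithmic derivative in $b$ is bounded.

**(F3) Representations [26].** The $O(n)$-invariant tensors are spanned by pairings, that is, products of identity matrices placed on pairs of slots. Every irreducible representation is $V_\lambda$ or $V_\lambda\otimes\det$, where the partition $\lambda$ has at most $n/2$ rows. The representation $V_\lambda$ occurs among the traceless tensors of order $|\lambda|$. Let $\Delta$ be the sum of the squares of the infinitesimal coordinate-plane rotations. On both $V_\lambda$ and $V_\lambda\otimes\det$, $-\Delta$ acts by $\sum_i\lambda_i(\lambda_i+n-2i)$. This is at least $n|\lambda|/2$ by Chebyshev's sum inequality.

### A.1 Proof of Lemma 1

Share independent $M\times r$ standard Gaussian matrices $G_i$, indexed modulo $2j$, and set $Z_i=G_i^\top A_iG_{i+1}/r$. Each entry has second moment at most $n/r^2$. Round the entries independently and without bias to adjacent multiples of $\sqrt n/r$, obtaining $Z_i+R_i$. A unary code uses $O(1)$ expected bits per entry. The estimate is $\operatorname{Tr}\prod_i(Z_i+R_i)$.

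Without rounding, this equals $\operatorname{Tr}\prod_i(I+D_i)A_i$, where $D_i=G_iG_i^\top/r-I$. The $D_i$ are independent and centered, and $\mathbb E\langle D_i,T\rangle^2\le2\|T\|_F^2/r$ for every matrix $T$. Expand the product. A term with $p\ge1$ factors $D_i$ pairs their tensor product with $p$ nonempty products of the $A_i$, each of squared Frobenius norm at most $n$. It has mean zero and second moment at most $(2n/r)^p$.

Now consider a term with $p\ge1$ factors $R_i$. Given the $G_i$, it has mean zero and second moment at most $(n/r^2)^p\prod\|y\|_F^2$, where $y$ ranges over the $p$ intervening products of consecutive $Z_i$. These products involve disjoint sets of the $G_i$. For symmetric $T$,

$$\mathbb E(I+D_i)T(I+D_i)=T+(T+I\operatorname{Tr}T)/r.$$

Hence a product of length $l\ge1$ has $\mathbb E\|y\|_F^2\le n(1+2n/r)^{l-1}\le r(1+2n/r)^l$. The last bound also holds for $l=0$. The term therefore has second moment at most $(n/r)^p(1+2n/r)^{2j-p}$. Summing the terms proves the lemma. ∎

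### A.2 Reducing Lemma 2 to a single block

We will build both geometries from many copies of a fixed block, and exchange these blocks one at a time. A small, randomly oriented extra component hides each exchange.

A *decomposition* is a $q$-tuple of mutually orthogonal projections summing to $I$, where $q\ge2$. A *block* is a pair $(\alpha,\beta)$ of decompositions of $\mathbb R^d$. Two blocks are *$k$-matched* if they have the same traces

$$\operatorname{Tr}[\alpha_{i_1}\beta_{j_1}\cdots\alpha_{i_k}\beta_{j_k}]\quad\text{for all indices.}\tag{6}$$

Summing over indices shows that shorter traces and ranks also agree. After rotating each block, we may write them as $(\alpha,\beta)$ and $(\alpha,\beta')$, with $\beta=V\gamma V^\top$, $\beta'=V'\gamma V'^\top$, and $\alpha,\gamma$ diagonal.

Let $n=d+m$ with $q\mid m$, and let $\omega$ be a diagonal decomposition of $\mathbb R^m$ into equal parts. For independent Haar matrices $U\in O(n)$ and $\Phi\in O(m)$, set

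$$P=U(\alpha\oplus\omega)U^\top,\qquad Q=U(\beta\oplus\Phi\omega\Phi^\top)U^\top.$$

Let $W\in SO(n)$ be independent, with the heat kernel of $e^{t\Delta/n}$ as its law.

**Lemma 4.** *Fix two $k$-matched blocks and $t_0>0$. Let $n$ be large, $t\ge t_0$, and $\sqrt n\le s\le n^{2-1/(k+1)}$. For any $s$-bit function $\mathrm{msg}$, replacing $\beta$ by $\beta'$ changes the law of $(\mathrm{msg}(P),WQW^\top)$ by at most $C(\sqrt s/n)^{k+1}$ in total variation.*

*Proof of Lemma 2, given Lemma 4.*

**Discretizing the spectra.** Take two sequences of bounded kernel pairs with moments tending to $\mu$ and $\nu$. By taking direct sums of copies, we may give the $l$th pairs a common width $N_l$. By restricting to a subspace containing both ranges, we may let each pair act on $\mathbb R^{2N_l}$.

Pure powers have order one, so corresponding kernels in the two sequences have the same limiting eigenvalue distribution. Partition $[0,1]$ into short intervals with left endpoints $0=z_1<\dots<z_q$, where $z_2,\dots,z_q$ are not atoms of these limits. Round each eigenvalue down to its $z_i$. This does not increase ranks, and changes each fixed moment arbitrarily little.

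The spectral projections form blocks. Let $v_l,v_l'$ list their traces (6), divided by the dimension. The indicator of each interval can be approximated, in $L^2$ of the limiting distributions, by polynomials bounded by $2$ on $[0,1]$. Substituting these polynomials in eq. (6) produces only words of order at most $k$. Thus $\mu\sim_k\nu$ and Cauchy–Schwarz give $v_l-v_l'\to0$. Rational orthogonal matrices are dense in the orthogonal group, so we may also take all blocks to have rational entries.

**Matching exactly.** Let $\mathcal C$ be the set of normalized trace vectors of rational blocks of all dimensions. Choose a basis $\{c_r-c_r'\}$ of the span of $\mathcal C-\mathcal C$, with $c_r,c_r'\in\mathcal C$. Then $v_l-v_l'=\sum_ry_r(c_r-c_r')$, with rational coefficients that tend to zero as $l\to\infty$. Fix a large $l$, and swap $c_r,c_r'$ where needed so that $y_r\ge0$. Then

$$v_l+\sum_r y_rc_r'=v_l'+\sum_r y_rc_r.$$

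After clearing denominators, the two sides describe direct sums that are exactly $k$-matched. The added summands occupy an arbitrarily small fraction of the dimensions. Append as many dimensions again, with $\alpha_1=\beta_1=I$ on them.

We obtain $k$-matched blocks of some dimension $d$ whose kernels $\sum z_i\alpha_i$ and $\sum z_i\beta_i$ have rank at most $d/2$. Their moments, normalized by $d/2$, lie in the interiors of the given neighborhoods.

**The two distributions.** Fix small $\eta,t>0$ and put $m=q\lfloor\eta N/q\rfloor$. Take the direct sum of $\lfloor2(1-\eta)N/d\rfloor$ copies of one block with $(\omega,\Phi\omega\Phi^\top)$. Assigning the eigenvalues $z_i$ gives matrices $A,B$ of size $n_*\le2N$ and rank at most $N$. Set

$$K_X=U_*AU_*^\top,\qquad K_Y=W_*U_*BU_*^\top W_*^\top,$$

where $U_*$ is Haar in $O(n_*)$ and $W_*$ independently follows the heat kernel of $e^{t\Delta_*/n_*}$. Embed these matrices in $\mathbf 1^\perp\subset\mathbb R^M$, and obtain $X,Y$ by a fixed measurable factorization of each kernel.

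Since $\mathbb EW_*=e^{-t(n_*-1)/n_*}I$, we have $\mathbb E\|W_*-I\|_F^2\le2tn_*$. Each moment therefore differs from that of the block by $O(\eta+\sqrt t)+o(1)$ in mean absolute value. Small $\eta$ and $t$ give the first claim of Lemma 2.

**Exchanging blocks.** Consider an exchange of one block. Let $\mathbb R^n$ be the space occupied by that block and by $\omega$, and let $\Delta$ be the Laplacian of its rotation group. Write $U_*=U_0(I\oplus U)$ with independent Haar factors.

The operator $\Delta_*$ is central, so $\Delta$ commutes with $\Delta_*-\Delta$. The latter is a sum of squares of invariant vector fields, and so generates a random rotation. Hence $W_*$ has the law of $W_0(I\oplus W)$ with independent factors, where $W$ has time parameter $tn/n_*\ge\eta t/3$. The law of $W_*$ is conjugation invariant, so

$$(U_*,\,W_*U_*)\ \overset{\rm law}=\ \big(U_0(I\oplus U),\ U_0W_0(I\oplus WU)\big).$$

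Given $U_0$ and $W_0$, the matrix $X$ is a function of $P$, and $Y$ is a function of $WQW^\top$. These functions are the same before and after the exchange, so Lemma 4 applies.

There are at most $N$ exchanges, and $n\asymp N$. For $s=\lfloor cN^{2k/(k+1)}\rfloor$, the total variation is at most $CN(\sqrt s/N)^{k+1}\le Cc^{(k+1)/2}$. This is below $0.01$ for small $c$. ∎

### A.3 Proof of Lemma 4

Harmonic analysis of random subspaces was used for communication bounds by Klartag and Regev [15]. Here the message can be much longer than $n$, so it can nearly specify whole vectors. We handle this with the truncation in Lemma 6.

Messages of probability less than $e^{-2s}$ have total probability at most $e^{-s}$. Given any other message, $P$ has a density $f\le e^{2s}$ relative to its uniform law. Let $Tf$ and $T'f$ be the resulting densities of $Q$ for the two blocks. It suffices to prove

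$$\|e^{t\Delta/n}(Tf-T'f)\|_1\le C(\sqrt s/n)^{k+1}.\tag{7}$$

By convolving with an approximate identity, we may assume that $f$ is continuous.

Regard $f$ and $Tf$ as functions on $O(n)$. They are right-invariant under the stabilizers $H_1$ of $\alpha\oplus\omega$ and $H_2$ of $\gamma\oplus\omega$, respectively. Both groups contain all diagonal sign matrices. This excludes $V_\lambda$ with $|\lambda|$ odd. It also excludes $V_\lambda\otimes\det$ with $|\lambda|<n$, since a nonzero tensor that is odd in every coordinate has order at least $n$.

Let $\Pi_\ell$ project onto the components $V_\lambda$ with $|\lambda|=2\ell$, and put $L=\lceil\log^2n\rceil$. The next two lemmas also hold with $T$ and $T'$ interchanged.

**Lemma 5.** *For $\ell\le k$, $\Pi_\ell Tf=\Pi_\ell T'f$. For $1\le\ell\le L$, $\|\Pi_\ell Tf\|_2\le(C\ell)^{C\ell}(\sqrt s/n)^\ell$.*

**Lemma 6.** *There is a splitting $Tf=g+b$ into functions of $Q$ with $\|g\|_2\le C$ and $\|b\|_1\le e^{-cn}$.*

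Put $\Pi=\sum_{\ell\le L}\Pi_\ell$. Since $\sqrt s/n\le n^{-1/(2k+2)}$, the bounds of Lemma 5 decrease geometrically for $\ell\le L$. Thus $\|\Pi(Tf-T'f)\|_2\le C(\sqrt s/n)^{k+1}$.

By (F3), $\|e^{t\Delta/n}(I-\Pi)g\|_2\le Ce^{-t_0L}$. The range of $\Pi$ is translation invariant and has dimension $n^{O(L)}$, so $\|(I-\Pi)b\|_1\le n^{O(L)}e^{-cn}$. Both bounds are smaller than any power of $1/n$, and the heat semigroup contracts $L^1$. This proves eq. (7). ∎

### A.4 Proof of Lemma 5

Let $R$ be the action of $O(n)$ on traceless tensors of order $2\ell$, and let $\hat f=\int f(U)R(U)\,dU$. Write $[H]$ for the projection onto $H$-fixed vectors, and let $H_0=I\oplus O(m)$. The definition of $Q$ and the Peter–Weyl theorem give

$$\widehat{Tf}=\hat f\,[H_1][H_0]\,R(V\oplus I)\,[H_0][H_2],\qquad\|\Pi_\ell Tf\|_2\le n^\ell\|\widehat{Tf}\|_F.\tag{8}$$

**Fixed tensors.** A *colored pairing* $\tau$ pairs the $2\ell$ slots and gives each pair a color in $\{1,\dots,q\}$. There are at most $(2q\ell)^\ell$ of these. Let $e_\tau$ be the tensor with $\alpha_i\oplus\omega_i$ on each pair of color $i$. This projection has rank $n_i=n/q+O(1)$. By (F3), the $e_\tau$ span the $H_1$-fixed tensors.

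After normalization, their Gram matrix has nonnegative entries. If $\tau$ has $\ell_i$ pairs of color $i$, its row sums to $\prod_i\prod_{j<\ell_i}(1+2j/n_i)=1+O(\ell^2/n)$. The Gram matrix is therefore at least $I/2$. Thus every $H_1$-fixed unit tensor has the form

$$\sum_\tau c_\tau e_\tau,\qquad|c_\tau|\le(C/n)^{\ell/2}.\tag{9}$$

The same holds for $H_2$, and for $O(m)$ with uncolored pairings.

**Cancellation.** The matrix entry of $(V\oplus\Phi)^{\otimes2\ell}$ between colored pairings for $H_1$ and $H_2$ is a product of traces of alternating words. Each word has at most $\ell$ letters from each decomposition. Each trace is the sum of a contribution from the block and one from $\mathbb R^m$. For $\ell\le k$, it is therefore unchanged when $V$ is replaced by $V'$. Averaging over $\Phi$ proves the first claim.

**The size of $\hat f$.** We iterate (F1), as in [27]. If $\psi(P)$ is a vector-valued polynomial with mean zero under the uniform law, then

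$$\big\||\psi|\big\|_p\le C\sqrt{p/n}\,\big\||\nabla\psi|\big\|_p.\tag{10}$$

Here $\nabla$ is the derivative in all matrix entries of $P$, and $|\cdot|$ is the Euclidean norm. To see this, apply (F1) to $|\psi|$, and bound $\mathbb E|\psi|$ by applying the case $p=2$ to each coordinate.

For a traceless unit tensor $\Theta$, the function $\varphi=\langle\Theta,U^{\otimes2\ell}e_\tau\rangle$ is a homogeneous polynomial of degree $\ell$ in $P$. For $j<\ell$, the tensor $\mathbb E\nabla^j\varphi$ is a sum of contractions of $\Theta$ with invariant tensors of positive order. These vanish because $\Theta$ is traceless. Also $|\nabla^\ell\varphi|\le\ell!$. Applying eq. (10) $\ell$ times with $p=2s$ gives

$$\Big|\int f\varphi\Big|\le e^{2s/p}\|\varphi\|_p\le e\,\ell!\,(Cs/n)^{\ell/2}.$$

Since $\hat f=\hat f[H_1]$ has rank at most $(2q\ell)^\ell$, eq. (9) yields

$$\|\hat f\|_F\le(C\ell)^{C\ell}(\sqrt s/n)^\ell.\tag{11}$$

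**The angle between fixed spaces.** Let $\Theta$ now be a traceless unit tensor fixed by $H_0$. Split each factor of $e_\tau$ as $(\alpha_i\oplus0)+(0\oplus\omega_i)$, giving $2^\ell$ terms. Consider a term with $j$ factors of the second kind. Averaging them over $H_0$ preserves the inner product with $\Theta$.

Their average has norm at most $m^{j/2}$. By eq. (9), it is a combination of pairings of $0\oplus I_m$ with coefficients at most $C^\ell$. Since $\Theta$ is traceless, each $0\oplus I_m$ may be replaced by $-I_d\oplus0$. The resulting tensors have norm at most $d^{\ell/2}$. Hence $|\langle e_\tau,\Theta\rangle|\le(C\ell)^{C\ell}$, and eq. (9) gives

$$\|[H_1][H_0]\|_{\rm op}\le(C\ell)^{C\ell}n^{-\ell/2}.$$

The same bound holds for $H_2$. Substituting these two bounds and eq. (11) into eq. (8) completes the proof. ∎

### A.5 Proof of Lemma 6

Let $F=(u_1,\dots,u_d)$ be the first $d$ columns of $U$. Given $P$, it is a uniform orthonormal frame whose columns lie in prescribed parts of $P$. Let $h$ be its density relative to the uniform law on frames. This density is continuous.

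Given $F$, the decomposition $Q$ is independent of $P$, because $\Phi$ is Haar. Thus $Tf(Q)=\mathbb E_0[h(F)\mid Q]$, where $\mathbb E_0$ refers to the case $f\equiv1$.

**Step 1: for each fixed $\varepsilon>0$, we have $\Pr[h(F)>e^{\varepsilon n}]\le e^{-cn}$.**

We first treat one vector. Let $\Lambda$ be a random $n'$-dimensional subspace of $\mathbb R^{n_0}$, where $n_0=n+O(1)$ and $n'=n/q+O(1)$. Suppose its density is at most $e^{s'}$, with $s'=2s+n$. Let $h_1$ be the density of a uniform unit vector in $\Lambda$, and put $r=\lceil\sqrt{s'}\rceil=o(n)$.

Draw $r$ independent uniform unit vectors from one *uniformly* random subspace of dimension $n'$. Let $D$ be their joint density relative to independent uniform vectors in $\mathbb R^{n_0}$. Given the first $j\ge1$ vectors, the law of the next is invariant under the orthogonal groups of their span and of its complement. Its squared distance $\xi$ from the span is $\mathrm{Beta}(\frac{n'-j}2,\frac j2)$, compared with $\mathrm{Beta}(\frac{n_0-j}2,\frac j2)$ under independence. Its conditional density is therefore at most $\xi^{-(n_0-n')/2}$. With $p=1+1/q$, eq. (5) gives $\|D\|_p\le C^{r^2}$.

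For $\psi\ge0$ on the sphere, let $\bar\psi(\Lambda)$ be its mean over the unit sphere of $\Lambda$. With $p^*$ the conjugate exponent, the inequalities of Jensen and Hölder give

$$\int h_1\psi\le\big(e^{s'}\,\mathbb E_{\rm unif}\,\bar\psi^{\,r}\big)^{1/r}\le e^{s'/r}\|D\|_p^{1/r}\|\psi\|_{p^*}.$$

Thus $\|h_1\|_p\le e^{Cr}=e^{o(n)}$. By Markov's inequality, the event $h_1>e^{\varepsilon n/d}$ has probability at most $e^{-cn}$ under $h_1$.

Now factor $h$ into the conditional densities of each $u_j$ given the previous columns. Except with probability $e^{-n}$, those columns have joint density at least $e^{-n}$. By Bayes' rule, the conditional law of $P$ then has density at most $e^{2s+n}$ relative to its conditional law for $f\equiv1$. Under the latter law, the part of $P$ containing $u_j$ meets $\{u_1,\dots,u_{j-1}\}^\perp$ in a uniformly random subspace. The one-vector bound applies, and a union bound over $j$ finishes Step 1.

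**Step 2: reduction to small overlaps.**

Let $h_0=h\,\mathbf 1\{h\le e^{\varepsilon n}\}$, $g=\mathbb E_0[h_0(F)\mid Q]$ and $b=Tf-g$. Step 1 bounds $\|b\|_1$. Also,

$$\|g\|_2^2=\mathbb E_0\,h_0(F)h_0(F'),$$

where $F,F'$ are conditionally independent given $Q$.

Put $\Omega=F^\top F'$. Each entry of $V^\top\Omega V$ is either zero or the inner product of independent uniform unit vectors in dimension at least $n/2q$. Hence there is a constant $\zeta\in(0,1/4)$ with

$$\mathbb E_0\,e^{\zeta n\|\Omega\|_F^2}\le C.\tag{12}$$

The pairs of frames with a given overlap $\Omega$ form one $O(n)$-orbit. Let $\kappa(\Omega)$ be the mean of $h(F)h(F')$ over this orbit, which is a continuous function of $\Omega$. Step 3 gives a constant $\theta>0$, independent of $\varepsilon$, such that

$$\kappa(\Omega)\le Ce^{\zeta n\|\Omega\|_F^2}\quad\text{whenever }\|\Omega\|_F\le\theta.\tag{13}$$

The law of $(F,F')$ is rotation invariant. We use eq. (13) for small overlaps and $h_0\le e^{\varepsilon n}$ for the rest. By eq. (12), this gives $\|g\|_2^2\le C+Ce^{2\varepsilon n-\zeta\theta^2n}$. Taking $\varepsilon=\zeta\theta^2/2$ proves the lemma.

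**Step 3: proof of eq. (13).**

Now draw $P,P'$ independently with density $f$, and draw frames $F,F'$ from them. Let $p_f$ be the Lebesgue density of $F^\top F'$, and let $p_1$ be this density for $f\equiv1$. Then $\kappa=p_f/p_1$ almost everywhere. Since $\kappa$ is continuous, an almost-everywhere bound suffices. For $\|\Omega\|_F\le\theta\le1/2$, (F2) gives

$$p_1(\Omega)\ge c\,n^{d^2/2}e^{-(1+\theta^2)n\|\Omega\|_F^2/2}.\tag{14}$$

Put $\Gamma_i=F^\top P_i'F$ and $d_i=\operatorname{rank}\alpha_i$. Group the columns of $\Omega$ by color into matrices $\Omega_i$. Given $F$ and $P'$, these are independent, and $\Omega_i$ is distributed as $\Gamma_i^{1/2}$ times a $d\times d_i$ corner of a Haar matrix in $O(n_i)$. By (F2), the conditional density of $\Omega$ is at most

$$Cn^{d^2/2}\,J\exp\Big(-\sum_i\frac{(n_i-2d-1)\|\Omega_i\|_F^2}{2\|\Gamma_i\|_{\rm op}}\Big),\qquad J=\prod_i(\det\Gamma_i)^{-d_i/2}.$$

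Let $\mathcal G$ be the event that $\|q\Gamma_i-I\|_{\rm op}\le\zeta$ for all $i$. For large $n$,

$$p_f(\Omega)\le Cn^{d^2/2}\Big(e^{-(1-\zeta)n\|\Omega\|_F^2/2}+\mathbb E[J\mathbf 1_{\mathcal G^c}]\Big).\tag{15}$$

We show that the last term is exponentially small. Fix a small $\delta>0$. If $P'$ were uniform, (F1) would put every $\operatorname{Tr}[P_jP_i']/n$ within $\delta$ of $1/q^2$, except with probability $e^{-cn^2}$. The density $f$ multiplies this probability by at most $e^{2s}=e^{o(n^2)}$. Given such $P$ and $P'$, the entries of $\Gamma_i$ are $O(1)$-Lipschitz in $F$, with means within $O(\delta)$ of the entries of $I/q$. So (F1) gives $\Pr[\mathcal G^c]\le e^{-cn}$.

For uniform $P'$ and any $F$, (F2) and Hölder's inequality give $\mathbb EJ^{c'n}\le C^n$ for a small constant $c'$. Under the density $f$, it follows that

$$\mathbb EJ^2\le(e^{2s}C^n)^{2/(c'n)}=e^{o(n)}.$$

By Cauchy–Schwarz, $\mathbb E[J\mathbf 1_{\mathcal G^c}]\le e^{-c_1n}$, where $c_1>0$ does not depend on $\theta$. Take $\theta^2=\min(\zeta,c_1)$. Dividing eq. (15) by eq. (14) gives eq. (13). ∎

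### A.6 Proofs of Lemma 3 and the upper bound in Theorem 3

*Proof of Lemma 3.* Let $P_m$ be the Legendre polynomial on $[0,1]$ of degree $m=\lceil k/2\rceil$, and let $x_1$ be its smallest zero. Bruns' inequality [28, Theorem 6.21.2] gives $\sqrt{x_1}\le\pi/(2m+1)$.

Let $g$ be the distribution function of the probability density on $[0,1]$ proportional to $(P_m(x)/(x-x_1))^2$. It has degree $2m-1\le k$, and orthogonality gives $\int x\,dg=x_1$. By Jensen's inequality,

$$I_k:=\int_0^1x^{-1/2}\,dg\ge x_1^{-1/2}\ge(k+1)/\pi.$$

Fix $x\in(0,1)$, and count the singular values of $A^{1/2}B^{1/2}/t$ that exceed $\sqrt x$. The integral of this count over $t>0$ is $\mathcal F(A,B)/\sqrt x$.

Passing to $A_t^{1/2}B_t^{1/2}$ is a perturbation whose rank is at most the total number of eigenvalues of $A$ and $B$ above $t$. The count changes by at most this number, whose integral over $t$ is $\operatorname{Tr}A+\operatorname{Tr}B=2$. Integrating the new count against $dg(x)$ gives $\operatorname{Tr}g(A_tB_t)$. Therefore

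$$\Big|I_k\,\mathcal F(A,B)-\int_0^\infty\operatorname{Tr}g(A_tB_t)\,dt\Big|\le2.\qquad∎$$

*Proof of the upper bound in Theorem 3.* Let $A,B$ be the kernels normalized to unit trace, so that $\mathrm{NBS}=\mathcal F(A,B)$. The function $t\mapsto\operatorname{Tr}g(A_tB_t)$ is nonincreasing and at most $\min(N,C/t^2)$. Its integral is at most $I_k+2$. The integral is therefore within $O(\delta)$ of the Riemann sum over $t=(1+\delta)^i\in[\delta/N,1/\delta]$ with weights $\delta t$.

At scale $t$, both matrices have squared Frobenius norm at most $n_t=\min(N,\max(1,1/t))$, and the weight is at most $1/n_t$. Apply Lemma 1 to each monomial of $g$, with

$$r_t=\big\lceil C_0N^{1-1/k}(n_t/N)^{1/4}\big\rceil,\qquad C_0\ge1.$$

Since $k\ge2$, the weighted estimate has standard deviation at most

$$\frac C{n_t}\Big[\Big(\frac{n_t}{r_t}\Big)^{1/2}+\Big(\frac{n_t}{r_t}\Big)^k\Big]\le\frac C{\sqrt{C_0}}\Big[n_t^{-1/2}+\Big(\frac{n_t}N\Big)^{1/2}\Big].$$

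Over the geometric grid, these bounds sum to $O_\delta(C_0^{-1/2})$. The expected length of each summary is $O(\sum_tr_t^2)=O_\delta(C_0^2N^{2-2/k})$. Choose $\delta$ small and then $C_0$ large. By Markov's inequality, with probability at least $2/3$ the summaries fit in $CN^{2-2/k}$ bits and the normalized integral is estimated within $\varepsilon$. Lemma 3 completes the proof. ∎
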